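# Search Engine Measurements with Stale Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Pool-based estimators of corpus size first sample a document and then measure its degree. We ask how accurate any estimator can be when the search engine changes between batches of queries, so that every measured degree is out of date. We assume that the changes do not depend on the queries, and that documents have fixed content and match a bounded number of pool queries. For every finite family of degree trajectories, we characterize the attainable accuracy through approximation by *causal polynomials*.

We then compute the optimal worst-case error for corpus size. Let the pool have $N$ queries, each returning at most $k$ results, and let the engine hold $M$ documents during the measurement, where $k\ll M\ll kN$. Suppose that $b=\Theta(M)$ documents may enter per batch, and that each indexed document is returned by at least a $\delta$ fraction of the pool queries it matches. With $O(kN/M)$ queries and enough batches, the optimal error is $b(1-\delta)/2$ if this fraction is constant over a document's life. It is $b(1-\delta)/(2\delta)$ if the fraction may fall, and $(\frac12+o(1))\,b\ln\frac1\delta/\ln\ln\frac1\delta$ as $\delta\to0$ if it may only rise. These values are attained up to an arbitrarily small multiple of $M$, and cannot be improved with $o(N\sqrt{k/M})$ queries. We also determine how the error decreases at larger budgets.

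## 1 Introduction

**Background.** An outside observer can measure a search engine by submitting random queries from a pool [2, 3, 4]. A document is then sampled with probability that grows with its *degree*, the number of pool queries that return it. Estimators correct for this by dividing by the degree.

The content of a document gives only its *predicted degree*, the number of pool queries that it matches. Bar-Yossef and Gurevich [3] call the ratio of true to predicted degree the *validity density*. Their estimator SumEst removes the resulting bias by submitting follow-up queries for each sampled document.

**The stale degree problem.** Follow-up queries can be chosen only after the document has been seen. They therefore measure its degree at a later time than the one that determined its sampling probability. The analysis in [3] avoids this difficulty by assuming a static index, and suggests that more resources would reduce the effect of changes. However, no amount of parallelism lets a follow-up query run at the same time as the query that prompted it.

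**Problem statement.** We divide time into $r$ *rounds*. In each round the estimator submits one batch of queries, and between rounds the engine may add, drop and re-rank documents. How well can the current corpus size be estimated, and at what query cost?

**State of the art.** For a static engine, two rounds give an unbiased estimate: one to sample documents and one to compute their degrees. Liu et al. [8] obtain unbiased estimates for changing databases, provided that a whole adaptive sequence of queries fits between two updates. They observe that unbiasedness is lost when updates can occur at any time. We know of no earlier determination of how much accuracy is lost.

**Our contributions.** Write $v_t(x)$ for the validity density of document $x$ in round $t$. Seeing $x$ by chance $j$ times in round $t$ gives an estimate of $v_t(x)^j$. Following $x$ afterwards reveals all its later densities. This leads to the *causal polynomials* of degree $L$,
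$$F(v)=\sum_{t=1}^{r}\sum_{j=1}^{L}v_t^{\,j}\,g_{t,j}(v_{t+1},\dots,v_r).$$
For bounded predicted degrees, the sum of such a function over the documents can be estimated with $O(N(k/M)^{1/L})$ queries (Section 5). We prove that, in the worst case, nothing more can be estimated until the budget reaches order $N(k/M)^{1/(L+1)}$ (Section 6). This holds for every finite family of density trajectories and for arbitrary adaptive estimators, provided that the engine does not react to the queries.

Section 7 solves the resulting approximation problem for corpus size, when indexed documents have density at least $\delta$. Put $T=T_L\big(\frac{1+\delta}{1-\delta}\big)$, where $T_L$ is the Chebyshev polynomial. For a fixed corpus under arbitrary re-ranking, the optimal relative error after $r$ rounds is $T^{-r}$.

If $b$ documents may enter per round, an error remains however many rounds are used. It is $b/(T+1)$ for constant densities and $b/(T-1)$ for arbitrary ones. For $L=1$ these differ by a factor of exactly $1/\delta$. The larger error already occurs when new documents are promoted for a single round and never change again.

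The direction of time also matters. If densities can only rise, the factor is of order $\ln\frac1\delta/\ln\ln\frac1\delta$, which is exponentially smaller.

All our results are theoretical, and the lower bounds concern worst-case engines.

## 2 Related work

The predicted and valid queries graphs are taken from [3], which builds on [2, 4]. Paris, Paris and Baumann [9] estimate the coverage of repeated web crawls using an urn model. Zhang, Zhang and Das [13] design engines that react to queries in order to mislead estimators. Our engines do not react.

The single-round case of our problem is close to support size estimation with approximate frequency predictions, studied by Eden et al. [5]. Factorial moment estimators, Chebyshev approximation and lower bounds by moment matching come from that literature [5, 11, 12]. Polyanskiy and Wu [10] develop a general duality between linear estimators and two-point lower bounds. What we add is the time dimension: the class of statistics that follow-up queries make available, the proof that it is complete against adaptive estimators, and the solution of its extremal problems.

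Our telescoping products generalize the familiar device of counting an item at one designated occurrence [1, 7]. Proposition 4.1 is a finite-horizon form of Kac's recurrence identity [6].

## 3 Framework for dynamic measurements

| Notation | Meaning |
|---|---|
| $\mathcal P$, $N$ | The query pool and its size. |
| $k$ | The result set size limit. |
| $V_t$, $\mathcal D_t$ | The valid queries graph and the corpus in round $t$. |
| $v(x)$ | The trajectory of validity densities of $x$. |
| $M$ | The number of documents present in some round. |
| $D$ | A bound on predicted degrees. |
| $(n)_j$ | The falling factorial $n(n-1)\cdots(n-j+1)$. |

Table 1: Notation.

### 3.1 Dynamic search engines

Every web page $x$ has a set $\mathsf{queries}_P(x)\subseteq\mathcal P$ of *predicted queries*, found by fetching it. The size of this set is $\deg_P(x)$. As in [3], a result $x$ of a query $q$ is *valid* if $q\in\mathsf{queries}_P(x)$, and other results are discarded.

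**Definition 3.1 (Dynamic engine).** A *dynamic engine* is a sequence $V_1,\dots,V_r$ of bipartite graphs between queries and pages. Each edge joins a page to one of its predicted queries, and each query has degree at most $k$. We set
$$v_t(x)=\frac{\deg_{V_t}(x)}{\deg_P(x)},\qquad \mathcal D_t=\{x: v_t(x)>0\},\qquad M=\Big|\bigcup_t\mathcal D_t\Big|.$$
The *trajectory* of $x$ is $v(x)=(v_1(x),\dots,v_r(x))$.

In round $t$ an estimator submits a batch of pool queries and learns their neighbors in $V_t$. The batch may depend on all earlier answers. Fetches are free. The *budget* is the maximum total number of queries.

For a function $\varphi$ on trajectories, let $\mathrm{sum}(\varphi)=\sum_x\varphi(v(x))$, taken over the $M$ documents. The current corpus size $|\mathcal D_r|$ corresponds to $\varphi(v)=\mathbf 1[v_r>0]$.

### 3.2 Assumptions and conventions

The graphs $V_t$ are fixed before the measurement starts, and page contents do not change. As in [3], the corpus consists of the documents covered by the pool.

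Let
$$C_L(m)=N(k/m)^{1/L}.$$
Our bounds for a class of engines have the following meaning.

* *$O(C_L(M_0))$ queries suffice* if, for every $D$, an estimator with this budget succeeds with probability at least $2/3$ on every engine in the class with predicted degrees at most $D$ and $M\ge M_0$. The number $M_0\ge k$ is given to the estimator.
* *$\Omega(C_L(m))$ queries are necessary* if there are $D$ and $c>0$ with the following property. Whenever $k/c\le m\le ckN$, every estimator with budget $c\,C_L(m)$ fails with probability above $1/3$ on some engine in the class with predicted degrees $D$ and $cm\le M\le m/c$.

Constants may depend on every parameter except $N$, $k$, $M_0$, $m$ and $b$.

### 3.3 Causal polynomials

**Definition 3.2.** A *causal polynomial of degree $L\ge1$* is a function on $[0,1]^r$ of the form
$$F(v)=\sum_{t=1}^r\sum_{j=1}^L v_t^{\,j}\,g_{t,j}(v_{t+1},\dots,v_r),$$
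where the *coefficients* $g_{t,j}$ are arbitrary bounded functions, possibly zero.

**Proposition 3.3.** *For each $t$, let $p_t$ be a univariate polynomial of degree at most $L$ with $p_t(0)=1$, whose coefficients are bounded functions of $v_{t+1},\dots,v_r$. Then*
$$F(v)=\mathbf 1[v_r>0]\Big(1-\prod_{t=1}^r p_t(v_t)\Big)$$
*is a causal polynomial of degree $L$, and*
$$|\mathcal D_r|-\mathrm{sum}(F)=\sum_{x\in\mathcal D_r}\prod_{t=1}^r p_t(v_t(x)).\tag{1}$$

*Proof.* We have $1-\prod_tp_t(v_t)=\sum_t(1-p_t(v_t))\prod_{s>t}p_s(v_s)$, and $1-p_t$ has no constant term. For $t<r$ the indicator can be absorbed into the coefficients. For $t=r$ it has no effect, since $1-p_r(0)=0$. Equation (1) is immediate. ∎

## 4 SumEst under re-ranking

We first examine the existing estimator. In this section only, the engine keeps running after round $r$. Its corpus is fixed, and all densities are at least $\delta$.

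Consider the following single-draw version of SumEst. In round $t$, submit a uniform pool query $Q$ and pick a uniform valid result $X$; if there is none, output $0$. In each later round submit one uniform predicted query of $X$, until $X$ is returned. If this takes $H$ rounds, output $N\deg_{V_t}(Q)\,H/\deg_P(X)$.

**Proposition 4.1.** *The average of the outputs started in rounds $1,\dots,r$ has relative bias at most $(1/\delta-1)/r$.*

*Proof.* Let $h_t(x)\in[1,1/\delta]$ be the expected wait for $x$ after round $t$. The output started in round $t$ has mean $\sum_xv_t(x)h_t(x)$. Conditioning on round $t$ gives $h_{t-1}=1+(1-v_t)h_t$, so $v_th_t=1+h_t-h_{t-1}$. Hence $x$ contributes $1+(h_r-h_0)/r$ to the mean of the average. ∎

Computing the degree exactly in round $t+1$ can be much worse. The contribution of $x$ is then $v_t/v_{t+1}$. If its density alternates between $\delta$ and $1$, this averages to $(\delta+1/\delta)/2$.

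The sequential procedure thus tolerates re-ranking, but takes on the order of $1/\delta$ rounds. Theorem 7.1 will show that, for small $\delta$, this delay cannot be avoided at comparable cost.

## 5 The causal estimator

### 5.1 The estimator

Function 1 implements CausalEst, an estimator of $\mathrm{sum}(F)$. Its parameters are a sampling rate $\lambda>0$ and a tracking size $s\ge1$. To *track* a document is to submit all its predicted queries in every later round, which reveals its later densities exactly.

**Function 1** `estimateCausalSum`$(F,\lambda,s)$

1. For each round $t=1,\dots,r$:
   1. Submit the tracking queries, and $\mathrm{Poisson}(\lambda N)$ independent uniform pool queries.
   2. Let $n_t(x)$ be the number of these random queries that return $x$ as a valid result.
   3. For $j=1,\dots,L$, set $z_{t,j}(x)=(n_t(x))_j/(\lambda\deg_P(x))^j$ and $Z_{t,j}=\sum_xz_{t,j}(x)$.
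   4. For each $j$ with $Z_{t,j}>0$, draw $s$ independent documents from the distribution $z_{t,j}/Z_{t,j}$ and start tracking them.
2. Let $Y_{t,j}$ be $Z_{t,j}$ times the average of $g_{t,j}$ over the corresponding $s$ documents, or $0$ if $Z_{t,j}=0$.
3. Return $Y=\sum_{t,j}Y_{t,j}$.

### 5.2 Analysis

Put $W=kM\big((1+L/\lambda)^L-1\big)$.

**Lemma 5.1.** *For $j\le L$ we have $\mathbb E\,z_{t,j}(x)=v_t(x)^j$. For any weights with $|a_x|\le1$,*
$$\mathrm{var}\Big(\sum_xa_xz_{t,j}(x)\Big)\le W.$$

The proof is in Appendix A.

**Theorem 5.2.** *Suppose that $|g_{t,j}|\le G$ and that predicted degrees are at most $D$. Then CausalEst is an unbiased estimator of $\mathrm{sum}(F)$, with*
$$\mathrm{var}(Y)\le rL^2G^2\,(2W+M^2/s).$$
*Its expected query cost is at most $r\lambda N+r^2LsD$.*

*Proof.* Write $g_x=g_{t,j}(v_{t+1}(x),\dots,v_r(x))$. This number is fixed in advance, because the engine does not react to queries. Given the counts of round $t$, the variable $Y_{t,j}$ has mean $\sum_xg_xz_{t,j}(x)$ and variance at most $G^2Z_{t,j}^2/s$. Unbiasedness follows from Lemma 5.1.

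The lemma also gives $\mathbb EZ_{t,j}^2\le W+M^2$. By the law of total variance, $\mathrm{var}(Y_{t,j})\le G^2(2W+M^2/s)$. Summing over $j$ multiplies this bound by at most $L^2$, and different rounds contribute independent terms.

Finally, at most $rLs$ documents are tracked, each at a cost of at most $rD$. ∎

**Corollary 5.3.** *For every causal polynomial $F$ of degree $L$ and every $\varepsilon>0$, $O(C_L(M_0))$ queries suffice to estimate $\mathrm{sum}(F)$ within $\varepsilon M$.*

*Proof.* Take $\lambda=\gamma(k/M_0)^{1/L}$. Since $k\le M_0\le M$,
$$\frac{W}{M^2}=\sum_{i=1}^L\binom Li\Big(\frac L\gamma\Big)^i\frac kM\Big(\frac{M_0}k\Big)^{i/L}\le\Big(1+\frac L\gamma\Big)^L-1.$$
Large enough constants $\gamma$ and $s$ therefore give $\mathrm{var}(Y)\le\varepsilon^2M^2/10$. As $M_0\le rkN$, we have $C_L(M_0)\ge1/r$, so the expected cost is $O(C_L(M_0))$. Abort at ten times the cost bound. By the inequalities of Chebyshev and Markov, the failure probability is at most $1/5$. ∎

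For $L=1$ and $\varepsilon\le G$, the cost is $O\big(G^2(r^2kN/M_0+r^3D)/\varepsilon^2\big)$ with an absolute constant.

## 6 What can be measured

### 6.1 Indistinguishable engines

A *witness of degree $L$* is a nonzero, finitely supported signed measure $\nu$ on nonzero rational trajectories, such that $\nu(F)=0$ for every causal polynomial $F$ of degree $L$. Write $\nu=\nu_+-\nu_-$ and $|\nu|=\nu_++\nu_-$, and let $\|\nu\|$ be the total mass of $|\nu|$. Both $\nu_+$ and $\nu_-$ are nonzero, because $\sum_tv_t$ is causal and positive on the support.

**Lemma 6.1.** *Let $\nu$ be a witness of degree $L$, and let $\eta\in(0,1)$. There are $D$ and $c>0$ such that, whenever $k/c\le\beta\le ckN$, there are two distributions $\mathcal E_+,\mathcal E_-$ on dynamic engines with predicted degrees $D$ and the following properties.*

1. *With probability at least $0.99$, an engine from $\mathcal E_\pm$ is* typical*: for every nonzero trajectory $v$, it has $(1\pm\eta)\beta\nu_\pm(v)$ documents with that trajectory.*
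2. *For every estimator with budget $n\le c\,C_{L+1}(\beta)$, the transcripts under $\mathcal E_+$ and $\mathcal E_-$ are within total variation distance $0.01$.*

*Proof.* Let $D$ be a common denominator of the coordinates of the trajectories in the support of $\nu$. Fix a web with $k$ pages for each $D$-subset of $\mathcal P$, having that subset as their predicted set. The web is the same for all engines, so fetches give no additional information.

Let $\ell=\lceil\beta\|\nu\|/k\rceil$. For small $c$ we have $\ell\le2\beta\|\nu\|/k$ and $\ell D\le N/2$. Choose uniformly random disjoint $D$-sets $Q_1,\dots,Q_\ell\subseteq\mathcal P$. *Group $i$* consists of the $k$ pages with predicted set $Q_i$.

Under $\mathcal E_\pm$, each group independently receives trajectory $v$ with probability $\beta\nu_\pm(v)/(k\ell)$, and otherwise the zero trajectory. For each round $t$ we then choose an independent uniform subset $R_{i,t}\subseteq Q_i$ of size $v_tD$. The queries in $R_{i,t}$ return group $i$ in round $t$, and no other results are returned. Disjointness guarantees the limit $k$.

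The number of groups with trajectory $v$ is binomial with mean $\beta\nu_\pm(v)/k$. Property 1 therefore follows from Chebyshev's inequality when $c$ is small.

For Property 2 we switch the groups from the law of $\mathcal E_+$ to that of $\mathcal E_-$, one at a time. Consider the switch of group $i$. Condition on the estimator's coins and on everything about the other groups. Call the run in which group $i$ is never returned the *blank run*, and let $B$ be the set of queries that it submits.

The set $B$ is determined by the conditioning, whereas $Q_i$ is a uniform $D$-subset of at least $N/2$ queries. Hence
$$\Pr\big[\,|Q_i\cap B|>L\,\big]\le(2Dn/N)^{L+1}.\tag{2}$$
We claim that for any fixed $Q_i$ with $|Q_i\cap B|\le L$, the switch does not change the law of the transcript.

Take a possible transcript $\tau$ in which group $i$ first appears in round $t$. Let $J_s$ be the set of queries from $Q_i$ that it submits in round $s$, and let $I_s\subseteq J_s$ be those that return the group. The transcript $\tau$ occurs exactly when $R_{i,s}\cap J_s=I_s$ for all $s$. Given the trajectory $v$, its probability is $F_\tau(v)=\prod_sh_s(v_s)$, where
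$$h_s(u)=\frac{(uD)_{|I_s|}\,(D-uD)_{|J_s|-|I_s|}}{(D)_{|J_s|}}.$$

Up to and including round $t$, the batches are those of the blank run. So for $s\le t$ we have $J_s\subseteq Q_i\cap B$, and $h_s$ has degree at most $L$. Moreover $h_t(0)=0$, and $h_s(0)=1$ for $s<t$.

It follows that $\prod_{s\ge t}h_s(v_s)$ is causal of degree $L$. If $F$ is causal and depends only on coordinates after $s$, where $s<t$, then
$$h_s(v_s)F=F+(h_s(v_s)-1)F$$
is causal too. By downward induction on $s$, the function $F_\tau$ is causal of degree $L$.

Since $F_\tau(0)=0$, the probabilities of $\tau$ before and after the switch differ by $\frac{\beta}{k\ell}\,\nu(F_\tau)=0$. The only other transcript is the blank one, and it takes the remaining probability in both cases. This proves the claim.

Summing (2) over the $\ell$ switches bounds the total variation distance by
$$\ell\,(2Dn/N)^{L+1}\le2\|\nu\|(2Dc)^{L+1},$$
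which is at most $0.01$ for small $c$. ∎

We use the lemma through the following *threshold argument*. Suppose that all acceptable answers for typical engines of $\mathcal E_+$ lie above some threshold, and all those for typical engines of $\mathcal E_-$ lie below it. An estimator that succeeds on every typical engine exceeds the threshold with probability at least $0.66$ under $\mathcal E_+$, and at most $0.34$ under $\mathcal E_-$. Its budget must then exceed $c\,C_{L+1}(\beta)$. Typical engines have $M=\Theta(\beta)$, as Section 3.2 requires.

### 6.2 The characterization

**Theorem 6.2.** *Let $\mathcal T$ be a finite set of nonzero rational trajectories, and consider the engines whose documents all have trajectories in $\mathcal T$. Let $\varphi:\mathcal T\to\mathbb R$ be a target, $e:\mathcal T\to[0,\infty)$ a tolerance, and $L\ge1$. Consider the task of estimating $\mathrm{sum}(\varphi)$ within $\mathrm{sum}(e)+\varepsilon M$.*

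1. *If some causal polynomial $F$ of degree $L$ satisfies $|\varphi-F|\le e$ on $\mathcal T$, then for every $\varepsilon>0$, $O(C_L(M_0))$ queries suffice.*
2. *Otherwise, for all sufficiently small $\varepsilon>0$, $\Omega(C_{L+1}(m))$ queries are necessary.*

*Proof.* The first part follows from Corollary 5.3.

For the second, the causal polynomials of degree $L$ form a subspace of $\mathbb R^{\mathcal T}$. This subspace misses the compact box $\{h:|h-\varphi|\le e\}$. Strict separation gives a linear functional $\nu$ that vanishes on the subspace and is positive on the box. Thus $\nu$ is a witness, and
$$\nu_+(\varphi-e)-\nu_-(\varphi+e)=\nu(\varphi)-|\nu|(e)>0.$$

Apply Lemma 6.1 with $\beta=m$. Acceptable answers for typical engines are at least $\beta\,(\nu_+(\varphi-e)-O(\eta+\varepsilon))$ under $\mathcal E_+$. They are at most $\beta\,(\nu_-(\varphi+e)+O(\eta+\varepsilon))$ under $\mathcal E_-$. For small $\eta$ and $\varepsilon$, the threshold argument applies. ∎

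In particular, if the least degree that meets the tolerance is $L\ge2$, then for small $\varepsilon$ the optimal query cost has order $N(k/M)^{1/L}$.

## 7 Optimal estimators for corpus size

### 7.1 Summary

Fix $\delta\in(0,1)$ and $L\ge1$, and put
$$T=T_L\Big(\frac{1+\delta}{1-\delta}\Big),\qquad\Lambda=\ln\frac1\delta.$$
For fixed $L$, we have $T-1\sim2L^2\delta$ as $\delta\to0$.

**Theorem 7.1 (Fixed corpus).** *Fix $r\ge1$ and $\varepsilon\in(0,1)$. Consider the engines in which every document has density at least $\delta$ in every round. Then $O(C_L(M_0))$ queries suffice to estimate $M$ within $(T^{-r}+\varepsilon)M$, and $\Omega(C_{L+1}(m))$ queries are necessary to estimate it within $(1-\varepsilon)T^{-r}M$.*

An engine has *turnover $b$* if the following two conditions hold.

* Each document is present during an interval of rounds, and has density at least $\delta$ throughout that interval.
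* At most $b$ documents enter in each of the rounds $2,\dots,r$.

Departures are unrestricted. We classify these engines by how a document's density may vary while it is present. The estimator knows the class, including $\delta$ and $b$.

| Densities | Optimal error $E$ | Value for $L=1$ |
|---|---|---|
| Constant | $b/(T+1)$ | $b(1-\delta)/2$ |
| Nondecreasing | $(\frac12+o(1))\,b\Lambda/\ln\Lambda$ | the same |
| Nonincreasing | $b/(T-1)$ | $b(1-\delta)/(2\delta)$ |
| Arbitrary | $b/(T-1)$ | $b(1-\delta)/(2\delta)$ |

Table 2: Optimal error under turnover $b$. The $o(1)$ term refers to $\delta\to0$ with $L$ fixed, and may differ between the upper and lower bounds.

**Theorem 7.2 (Turnover).** *Fix a row of Table 2 and $\varepsilon\in(0,1)$. For all sufficiently large $r$, $O(C_L(M_0))$ queries suffice to estimate $|\mathcal D_r|$ within $E+\varepsilon M$, and $\Omega(C_{L+1}(b))$ queries are necessary to estimate it within $(1-\varepsilon)E$.*

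The nonincreasing case with $L=1$ has a simple explanation. One engine starts with $b/\delta$ documents and adds $b$ per round, all of density $\delta$. A second engine starts with $b$ documents and also adds $b$ per round. Each of its documents has density $1$ in its first round and $\delta$ afterwards.

In round $t$, the densities of either engine sum to $b+(t-1)b\delta$, so random queries find documents at the same rate. In both engines, every document found has density $\delta$ from the next round on. Yet the corpus sizes differ by $b(1-\delta)/\delta$ in every round. The upper bound shows that arbitrary re-ranking can hide no more than this.

### 7.2 Interpolation weights

For nodes $0<w_0<\dots<w_L$, define
$$\alpha_i=\prod_{j\ne i}\frac{w_j}{w_j-w_i},\qquad S=\sum_{i=0}^L|\alpha_i|.$$
Lagrange interpolation gives
$$\sum_i\alpha_i\,p(w_i)=p(0)\quad\text{for every polynomial $p$ of degree at most }L.\tag{3}$$
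In particular $\sum_i\alpha_i=1$. Also $\alpha_0>1$, the sign of $\alpha_i$ is $(-1)^i$, and the weights do not change when all nodes are scaled.

Let
$$p^*(u)=\frac1T\,T_L\Big(\frac{1+\delta-2u}{1-\delta}\Big).$$
Then $p^*(0)=1$, and $|p^*|\le1/T$ on $[\delta,1]$.

**Lemma 7.3.** *There are rational nodes in $[\delta,1]$ for which $S$ is arbitrarily close to $T$.*

*Proof.* There are points $\delta=w_0<\dots<w_L=1$ with $p^*(w_i)=(-1)^i/T$. For these nodes, (3) applied to $p^*$ gives $S/T=1$. Now perturb the nodes, and use the continuity of $S$. ∎

### 7.3 Fixed corpus

*Proof of Theorem 7.1.* For the upper bound, take every $p_t=p^*$ in Proposition 3.3. By (1), $|M-\mathrm{sum}(F)|\le T^{-r}M$, and Corollary 5.3 applies.

For the lower bound, take nodes from Lemma 7.3 with $(1-\varepsilon)(S/T)^r<1$. Give the trajectory $(w_{i_1},\dots,w_{i_r})$ the weight $\prod_t\alpha_{i_t}$. The resulting measure $\nu$ vanishes on each term $v_t^{\,j}g_{t,j}$, as one sees by summing over $i_t$ first and using (3).

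We have $\nu(1)=1$ and $\|\nu\|=S^r$. So every causal $F$ of degree $L$ satisfies
$$1=\nu(1-F)\le S^r\max_{\operatorname{supp}\nu}|1-F|.$$
Hence no such $F$ approximates $1$ within $(1-\varepsilon)T^{-r}$ on the support of $\nu$, and part 2 of Theorem 6.2 applies. ∎

### 7.4 Turnover: upper bounds

The *age* of $x\in\mathcal D_r$ is the number of rounds in which it is present. For each $a<r$, at most $b$ documents have age $a$. Rounds in which $x$ is absent contribute the factor $p_t(0)=1$ to (1).

In each case below we choose the polynomials $p_t$ and estimate $\mathrm{sum}(F)$ using Corollary 5.3. With the convention $v_{r+1}=1$, define
$$\tilde p_t(u)=1-\frac{u}{\max(v_{t+1},\delta)}.$$

**Arbitrary or nonincreasing densities.** Take $p_t=p^*$. The absolute value of (1) is at most
$$b\sum_{a\ge1}T^{-a}+T^{-r}M=\frac b{T-1}+T^{-r}M.$$
The last term is at most $\varepsilon M/2$ for large $r$.

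**Constant densities.** Take $p_t=\tilde p_t$ for $t<r$, and $p_r=(Tp^*+1)/(T+1)$. A document of age at least $2$ contributes $0$ to (1), because $\tilde p_{r-1}(v_{r-1})=0$. A document of age $1$ contributes a number in $[0,2/(T+1)]$. Adding $b/(T+1)$ to the estimate gives the claimed error.

**Nondecreasing densities.** Take $p_t=\tilde p_t$ for all $t$. For a document of age $a$, the $a$ ratios $\rho_t=v_t/v_{t+1}$ lie in $(0,1]$, and their product is at least $\delta$. Two applications of the AM–GM inequality give
$$0\le\prod_t(1-\rho_t)\le\Big(1-\frac1a\sum_t\rho_t\Big)^a\le(1-\delta^{1/a})^a\le e_a,\qquad e_a:=\exp(-a\delta^{1/a}).$$
Thus (1) lies between $0$ and $b\sum_{a\ge1}e_a+e_rM$, and $e_r\to0$ as $r\to\infty$.

Fix $\zeta>0$. For $a\ge(1+\zeta)\Lambda/\ln\Lambda$ we have $\delta^{1/a}\ge\Lambda^{-1/(1+\zeta)}$. Therefore
$$\sum_{a\ge1}e_a\le(1+\zeta)\frac\Lambda{\ln\Lambda}+\Lambda^{1/(1+\zeta)}.$$
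As $\zeta$ is arbitrary, the sum is at most $(1+o(1))\Lambda/\ln\Lambda$. Adding $\frac b2\sum_ae_a$ to the estimate gives the claimed error. Here $F$ has degree $1$, so $O(kN/M_0)$ queries already suffice.

### 7.5 Turnover: lower bounds

**Lemma 7.4.** *Let $\nu$ be a witness of degree $L$, supported on trajectories that are allowed by a row of Table 2 and have $v_r>0$. Suppose that $\nu(1)=g>0$. Suppose also that, for every $t\ge2$, each of $\nu_+$ and $\nu_-$ gives mass at most $h>0$ to the trajectories that enter in round $t$. Then for every $\varepsilon\in(0,1)$, $\Omega(C_{L+1}(b))$ queries are necessary to estimate $|\mathcal D_r|$ within $(1-\varepsilon)\,bg/(2h)$.*

*Proof.* Apply Lemma 6.1 with $\beta=b/((1+\eta)h)$. Typical engines then have turnover $b$. Their corpus sizes under $\mathcal E_+$ and $\mathcal E_-$ are separated by at least $\beta(g-\eta\|\nu\|)$. For small $\eta$ this exceeds twice the allowed error, and the threshold argument applies. ∎

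It remains to construct the witnesses. We write $[v]$ for the unit mass at $v$.

**Constant densities.** With the nodes of Lemma 7.3, let $\nu=\sum_i\alpha_i[(0,\dots,0,w_i)]$. This is a witness by (3). It has $g=1$ and $h=(S+1)/2$. So $bg/(2h)=b/(S+1)$, which can be made arbitrarily close to $b/(T+1)$.

**Nonincreasing or arbitrary densities.** With the same nodes, let
$$\omega_{t,i}=(0,\dots,0,w_i,w_0,\dots,w_0),$$
where $w_i$ is in position $t$, and let $\omega_{r+1,0}=0$. Define
$$\nu=\sum_{t=1}^r\sum_{i=0}^L\alpha_i[\omega_{t,i}]-\sum_{t=2}^r[\omega_{t,0}].$$

Let $F$ be causal of degree $L$. As a function of the entry $u$ in position $t$, the value $F(0,\dots,0,u,w_0,\dots,w_0)$ is a polynomial of degree at most $L$. Indeed, the terms of $F$ with an earlier index vanish, and those with a later index do not involve $u$. At $u=0$ this polynomial equals $F(\omega_{t+1,0})$. So (3) gives
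$$\sum_i\alpha_iF(\omega_{t,i})=F(\omega_{t+1,0}).$$
Summing over $t$ and using $F(0)=0$ yields $\nu(F)=0$.

The total mass is $g=r-(r-1)=1$. The trajectories that enter in a round $t\ge2$ have weights $\alpha_0-1,\alpha_1,\dots,\alpha_L$. These sum to $0$, and their absolute values sum to $S-1$ because $\alpha_0>1$. Thus $h=(S-1)/2$. So $bg/(2h)=b/(S-1)$, which can be made arbitrarily close to $b/(T-1)$.

**Nondecreasing densities.** Let $K=\lceil\Lambda\rceil+1$. We now use the nodes $w_0=1/(LK)$ and $w_i=i/L$ for $1\le i\le L$. For $i\ge1$, the defining product gives $|\alpha_i|=\binom Li/(iK-1)$. Since $\sum_i\alpha_i=1$,
$$S\le1+2\sum_{i\ge1}|\alpha_i|\le1+2^{L+1}/\Lambda.$$
Put $A=\lfloor\Lambda/\ln(LK)\rfloor=(1+o(1))\Lambda/\ln\Lambda$. Then $S^A=1+o(1)$.

For $1\le a\le A$ and $r\ge A$, define a measure $\nu_a$ as follows. Choose indices $i_{r-a+1},\dots,i_r\in\{0,\dots,L\}$. Starting from $v_{r+1}=1$, set $v_t=w_{i_t}v_{t+1}$ for $t=r,\dots,r-a+1$, and set all earlier coordinates to $0$. Give this trajectory the weight $\prod_t\alpha_{i_t}$. It is nondecreasing, and its positive entries are at least $(LK)^{-A}\ge\delta$.

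Each $\nu_a$ is a witness. A term $v_t^{\,j}g_{t,j}$ is zero on its support if $t\le r-a$. Otherwise, summing over the indices of the rounds before $t$ gives the factor $1$. Summing next over $i_t$ gives the factor $v_{t+1}^{\,j}\sum_i\alpha_iw_i^{\,j}=0$.

We have $\nu_a(1)=1$ and $\|\nu_a\|\le S^A$, and the measures $\nu_a$ have different entry rounds. So for $\nu=\sum_{a=1}^A\nu_a$ we may take $g=A$ and $h=S^A$. This gives $bg/(2h)=(\frac12+o(1))\,b\Lambda/\ln\Lambda$, and completes the proof of Theorem 7.2. ∎

## 8 Conclusions

Follow-up queries reveal the future of a sampled document, but not the degree with which it was sampled. For engines that change independently of the queries, causal polynomials describe what can still be measured in the worst case.

For a fixed corpus, the error caused by re-ranking decays geometrically with the number of rounds. Under turnover an error remains. At the basic query cost, a single round of promotion for new documents multiplies it by $1/\delta$, and reducing it requires polynomially more queries.

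We treated the number of rounds and the predicted degrees as constants. The optimal dependence of the query cost on these parameters remains open.

## A The causal estimator

**Lemma 5.1 (restated).** *For $j\le L$ we have $\mathbb E\,z_{t,j}(x)=v_t(x)^j$. For any weights with $|a_x|\le1$, the variance of $\sum_xa_xz_{t,j}(x)$ is at most $W=kM((1+L/\lambda)^L-1)$.*

*Proof.* Fix $t$ and $j$. Write $d_x=\deg_{V_t}(x)$, $D_x=\deg_P(x)$ and $z_x=z_{t,j}(x)$. Let $c_{xy}$ be the number of queries adjacent to both $x$ and $y$ in $V_t$, so that $c_{xx}=d_x$.

The random submissions form a Poisson process with rate $\lambda$ at each pool query. Hence $n_t(x)$ is Poisson with mean $\lambda d_x$. Its $j$-th factorial moment is $(\lambda d_x)^j$, which proves the first assertion.

The product $(n_t(x))_j\,(n_t(y))_j$ counts pairs of ordered $j$-tuples of distinct submissions, the first tuple returning $x$ and the second returning $y$. There are $\binom ji^2i!$ ways for the two tuples to share exactly $i$ submissions. By the factorial moment formula for Poisson processes, each way contributes $(\lambda c_{xy})^i(\lambda d_x)^{j-i}(\lambda d_y)^{j-i}$ to the expectation. The term $i=0$ is the product of the means, so
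$$\mathrm{cov}(z_x,z_y)=\sum_{i=1}^j\binom ji^2i!\;\lambda^{-i}\Big(\frac{c_{xy}}{D_xD_y}\Big)^i\big(v_t(x)v_t(y)\big)^{j-i}.$$

Now $\binom ji\,i!\le j^i$ and $c_{xy}/(D_xD_y)\le c_{xy}/D_x\le1$. Therefore
$$0\le\mathrm{cov}(z_x,z_y)\le\frac{c_{xy}}{D_x}\big((1+L/\lambda)^L-1\big).$$
Every query has at most $k$ results, so $\sum_yc_{xy}\le kd_x\le kD_x$. Summing over $y$, and then over the $M$ documents $x$, gives the bound. ∎
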